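\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sym}{sym}
\title{\bf Weak solutions for the Saint Venant-Kirchhoff model of elasticity under arbitrarily large dead loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the equilibrium equations of a three-dimensional Saint Venant-Kirchhoff body have weak solutions for every prescribed placement of part of the boundary, every bounded dead body force and every integrable dead traction. The domain is only Lipschitz and the data may be arbitrarily large. The solutions can be chosen with energy arbitrarily close to the infimum. The proof combines a monotone modification of the stress with a convex integration scheme that preserves the balance of moments. In the last section we show that the infimum itself may fail to be attained, even for arbitrarily small loads.
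\end{abstract}

\section{Introduction}

This article concerns the existence of equilibria for the Saint Venant-Kirchhoff material. Our main result, Theorem \ref{main}, states that weak solutions exist with no restriction on the size of the data, and that their energies come arbitrarily close to the infimum of the energy.

Neither classical existence theory gives this. The implicit function theorem requires small loads, a smooth domain, and no contact between the clamped and the free parts of the boundary \cite{Ci}. Ball's theory \cite{Ball} requires polyconvexity, which fails \cite{Ra}. Le Dret and Raoult \cite{LR} computed the quasiconvex envelope of the stored energy (see also Pipkin \cite{Pi}), but relaxed minimizers need not satisfy the original equations. More recently, Singh, Ginster and Acharya \cite{SGA} proved the existence of variational dual solutions, a generalized notion which is formally consistent with the equations. Henrion, Korda, Kru\v{z}\'ik and Sehnalov\'a \cite{HKKS} computed the infimum through semidefinite relaxations. To our knowledge, the existence of weak solutions for general data has remained open.

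Our starting point is the article of Botelho \cite{Bo}. Its Theorems 5.1 and 6.1 assert that the energy attains its infimum for bounded loads of any size, for a class of elasticity tensors that includes the isotropic ones. The argument there uses the claim that bounded sets of $W^{1,4}$ are precompact in $W^{1,3}$, which the sequence $j^{-1}\sin(jx_1)$ contradicts. The assertion also fails, as we show in Section 6. What remains true, in the isotropic case, is the existence of equilibria. As in \cite{Bo}, we begin with a positive stress which balances the load.

We first solve a monotone problem and then correct its solution by convex integration. This order of steps was used for forward-backward parabolic equations by Zhang \cite{Zh} and by Kim and Yan \cite{KY}. Treating an Euler-Lagrange system as a differential inclusion goes back to M\"uller and \v{S}ver\'ak \cite{MS}, who also developed convex integration under a determinant constraint \cite{MS2}. Two difficulties are specific to our problem. First, frame indifference forces $PF^T$ to be symmetric, where $F$ is the deformation gradient and $P$ the first Piola stress. This constraint is weakly continuous, so we keep it exactly at each step, including where $\det F$ vanishes or changes sign. Second, the monotone law has to lie in the interior of a lamination hull relative to this constraint. We achieve this by adding a small proportion of a nearly collapsed phase.

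The solutions we construct contain folds. They are in general neither injective nor orientation preserving, and we make no claim about their stability.

We now describe the primal formulation. Let $\Omega\subset\R^3$ be a bounded Lipschitz domain and let $\Gamma_0\subset\partial\Omega$ have positive area. Given $\varphi_0\in W^{1,4}(\Omega;\R^3)$, set
$$V=\{v\in W^{1,4}(\Omega;\R^3): v=0\text{ on }\Gamma_0\},\qquad U=\varphi_0+V.$$
For Lam\'e constants $\lambda,\mu>0$ define
$$E(F)=\tfrac12(F^TF-I),\qquad HE=\lambda(\tr E)I+2\mu E,$$
$$S(F)=HE(F),\qquad W(F)=\tfrac12E(F):S(F),$$
so that $DW(F)=FS(F)$. The potential energy is
$$J(\varphi)=\int_\Omega W(\nabla\varphi)\,dx-\ell(\varphi),$$
where the load $\ell$ satisfies the following hypothesis.

\medskip\noindent
(L) $\ell$ is a continuous linear functional on $W^{1,4}(\Omega;\R^3)$. On some open set $\Omega_0\subset\Omega$ of full measure it is represented by a function $f\in L^\infty_{loc}(\Omega_0;\R^3)$.
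\medskip

This covers bounded body forces, integrable tractions and finitely many point forces. A \emph{weak solution} is a map $\varphi\in U$ such that
\begin{equation}\label{EL}
\int_\Omega \nabla\varphi\,S(\nabla\varphi):\nabla v\,dx=\ell(v),\qquad\forall v\in V.
\end{equation}

Dividing by $\mu$, we assume $\mu=1$. With $\kappa=\lambda/2$ and $\rho_*=1+3\kappa$ we have $S(F)=F^TF-(\rho_*-\kappa|F|^2)I$ and
\begin{equation}\label{clap}
4W(F)=F:DW(F)-\rho_*(|F|^2-3).
\end{equation}
We also use the following duality identity, valid for all matrices $F,G$ and all symmetric $T$:
\begin{equation}\label{dual}
\begin{split}
W(G)={}&T:E(F)-\tfrac12T:H^{-1}T+FT:(G-F)\\
&+\tfrac12T:(G-F)^T(G-F)+\tfrac12(S(G)-T):H^{-1}(S(G)-T).
\end{split}
\end{equation}

Divergences are taken by rows, and functions of symmetric matrices act on the eigenvalues. We write $a\approx b$ when $a/b$ lies between two positive constants.

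\section{On the existence of a solution for a monotone model}

Fix a smooth convex function $m_0$ with $m_0(t)=1-t$ for $t\le0$, $m_0>0$ on $(0,2)$ and $m_0=0$ on $[2,\infty)$. Then
$$-1\le m_0'\le0,\qquad 0\le m_0-tm_0'\le1,\qquad t+m_0(t)\ge1,$$
and $t+m_0(t)\le2$ for $t\le2$.

Let $\zeta_0>0$ be small, depending on $\kappa$. Let $\zeta:\R\to[0,\zeta_0]$ be continuous, zero on $(-\infty,0]$, and smooth and positive on $(0,\infty)$ with $0\le\zeta'\le1$. It will be chosen in Theorem \ref{law}. For $c\ge0$ put
$$m(c,\rho)=\zeta(\rho)^3\,m_0\Big(\frac{c-\rho}{\zeta(\rho)^3}\Big)\ \text{ if }\rho>0,\qquad m(c,\rho)=0\ \text{ if }\rho\le0.$$
This function is Lipschitz, nondecreasing in $\rho$, and bounded by $\rho_++\zeta_0^3$. Define $\rho=\rho(F)\le\rho_*$ by
\begin{equation}\label{rho}
\rho+\kappa|F|^2+\kappa(1-\zeta(\rho)^2)\tr m(F^TF,\rho)=\rho_*.
\end{equation}
For $\rho\le\rho_*$ the $\rho$-derivative $\Delta$ of the left side is at least $1/2$. Hence $\rho(F)$ is well defined and locally Lipschitz. It is positive exactly when $\kappa|F|^2<\rho_*$, and it is smooth there. Set
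$$N(F)=m(F^TF,\rho(F)),\qquad A(F)=F\big(F^TF+N(F)-\rho(F)I\big),$$
$$q(F)=(\rho_*-\rho(F))/\kappa,\qquad \cW=\{F:N(F)\neq0\}.$$
The set $\cW$ is open and contained in $\{\kappa|F|^2<\rho_*\}$. Outside $\cW$ we have $A=DW$ and $q=|F|^2$.

\begin{thm}\label{mono}
Assume (L). There exist $\bar\varphi\in U$ and an open set $\Omega_1\subset\Omega_0$ such that, with $\bar P=A(\nabla\bar\varphi)$:
\begin{enumerate}
\item[(i)] $\int_\Omega\bar P:\nabla v\,dx=\ell(v)$ for all $v\in V$;
\item[(ii)] $(\nabla\bar\varphi,\bar P)\in W^{1,4}_{loc}(\Omega_1)$, $\nabla\bar\varphi\in\cW$ in $\Omega_1$, and $\nabla\bar\varphi\notin\cW$ a.e. in $\Omega\setminus\Omega_1$;
\item[(iii)] for a constant $C$ depending only on $\kappa$ and $|\Omega|$,
$$\frac14\int_\Omega\big[\nabla\bar\varphi:\bar P-\rho_*(q(\nabla\bar\varphi)-3)\big]dx-\ell(\bar\varphi)\le\inf_UJ+C\zeta_0^2.$$
\end{enumerate}
\end{thm}

\begin{proof}
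(i) Suppose $\kappa|F|^2<\rho_*$. Write $A=Fs(F^TF,\rho)$ with $s=c+m-\rho$. Then $s\ge\zeta^3$ and $s_c=1+m_0'\ge0$. Let $G$ be a matrix and $X=F^TG+G^TF$. The derivative at fixed $\rho$ contributes to $G:DA(F)[G]$ the amount
$$\tr(GsG^T)+\tfrac12X:Ds[X]\ge\zeta^3|G|^2,$$
because the divided differences of $s$ in $c$ are nonnegative. Next, $|s_\rho+s_c|\le3\zeta^2$, and \eqref{rho} gives
$$D\rho[G]=-\frac{2\kappa}{\Delta}F(s_c-\zeta^2m_0'):G.$$
So the variation of $\rho$ contributes $(2\kappa/\Delta)(x+y_1)(x+y_2)$, where $x=Fs_c:G$ and $|y_1-y_2|\le4\zeta^2|F||G|$. This is at least $-16\rho_*\zeta^4|G|^2$. For small $\zeta_0$ we conclude that $G:DA[G]\ge\frac12\zeta^3|G|^2$.

If $\kappa|F|^2>\rho_*$, then $G:DA[G]=D^2W[G,G]\ge(\kappa|F|^2-\rho_*)|G|^2$. Thus $A$ is strictly monotone. It is also coercive and has cubic growth, so the Browder-Minty theorem gives $\bar\varphi$.

(ii) We use the blow-up method of \cite{Ev}, localized as in \cite{AG}. For $F_1$ in a compact subset of $\cW$, all $F$, and $t=|F-F_1|$, the above gives
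\begin{equation}\label{strong}
(A(F)-A(F_1)):(F-F_1)\ge c(t^2+t^4),\qquad|A(F)-A(F_1)|\le C(t+t^3).
\end{equation}
For balls $B_r(x)$ in a fixed compact subset of $\Omega_0$, let $F_{x,r}$ be the mean of $\nabla\bar\varphi$. Let $\mathcal E(x,r)$ be $r$ plus the mean of $|\nabla\bar\varphi-F_{x,r}|^2+|\nabla\bar\varphi-F_{x,r}|^4$. We claim that, for some $\tau\in(0,1/2)$,
$$\mathcal E(x,\tau r)\le\tfrac12\mathcal E(x,r)$$
whenever $F_{x,r}$ lies in a given compact subset of $\cW$ and $\mathcal E(x,r)$ is small.

Take a sequence of such balls with $\epsilon_j^2=\mathcal E(x_j,r_j)\to0$ and means $F_j\to F_\infty$. On $B_1$ put
$$w_j(y)=\frac{\bar\varphi(x_j+r_jy)-r_jF_jy-c_j}{\epsilon_jr_j},\qquad T_j=\frac{A(F_j+\epsilon_j\nabla w_j)-A(F_j)}{\epsilon_j},$$
with $c_j$ chosen so that $w_j$ has mean zero. The norms $\|\nabla w_j\|_2$, $\epsilon_j^{1/2}\|\nabla w_j\|_4$ and $\|T_j\|_{4/3}$ are bounded, and $|\Div T_j|\le C\epsilon_j$. Along a subsequence, $w_j\to w$ weakly in $W^{1,2}$ and strongly in $L^4$, and $\Div(DA(F_\infty)[\nabla w])=0$. Hence $w$ is smooth, with uniform interior estimates.

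Test the equation for $T_j$ with $\chi(w_j-w)$, where $\chi$ is a cutoff, and apply \eqref{strong} with $F_1=F_j+\epsilon_j\nabla w$. We get
$$\int\chi\big(|\nabla(w_j-w)|^2+\epsilon_j^2|\nabla(w_j-w)|^4\big)dy\to0.$$
Therefore $\limsup\epsilon_j^{-2}\mathcal E(x_j,\tau r_j)\le C\tau^2+\tau$, and the claim follows for small $\tau$.

By iteration, $\nabla\bar\varphi$ is H\"older continuous with values in $\cW$ near each $L^4$-Lebesgue point in $\Omega_0$ at which its value lies in $\cW$. Let $\Omega_1$ be the union of these neighbourhoods. Difference quotients and the $L^p$ theory of elliptic systems with continuous coefficients give $\bar\varphi\in W^{2,4}_{loc}(\Omega_1)$.

(iii) Apply \eqref{dual} with $F=\nabla\bar\varphi$ and $T=F^TF+N-\rho I\ge0$. By (i),
$$\inf_UJ\ge\int_\Omega\big[T:E(F)-\tfrac12T:H^{-1}T\big]dx-\ell(\bar\varphi).$$
Outside $\cW$, this integrand and $\frac14[F:A-\rho_*(q-3)]$ both equal $W(F)$, by \eqref{clap}. On the bounded set $\cW$, put $\tilde E=E(F)+N/2$. Then
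$$T=H\tilde E+O(\zeta_0^2),\qquad N:T=O(\zeta_0^3),\qquad\tr T=\rho_*(q-3)+O(\zeta_0^2).$$
So both expressions equal $\frac12\tilde E:T+O(\zeta_0^2)$.
\end{proof}

\section{The splitting principles}

In this section we work with pairs of matrices $z=(F,P)$. Let $K$ be the graph of $DW$ and $K_\varepsilon=\{\dist(\cdot,K)<\varepsilon\}$. Put $L=1+\max\{|z|:z\in K,\ \kappa|F|^2\le\rho_*\}$. Write
$$P\times F=\sum_{l=1}^3Pe_l\times Fe_l.$$
This vector vanishes exactly when $PF^T$ is symmetric, and in particular on $K$. Define
$$\Sigma=\{z:P\times F=0,\ |z|<L\},\qquad\Sigma^\circ=\{z\in\Sigma:\det F\ne0\}.$$
The set $\Sigma^\circ$ is a manifold, with coordinates $F$ and the symmetric matrix
$$M(z)=F^{-1}P-S(F).$$
The part of $K$ in $\Sigma^\circ$ is $\{M=0\}$. Open sets are understood relative to $\Sigma^\circ$.

For a unit vector $n$, the \emph{$n$-fibre} of $z\in\Sigma$ consists of the points $(F+a\otimes n,P+B)\in\Sigma$ with $Bn=0$. For such points the constraint reads
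\begin{equation}\label{fibre}
Pn\times a+B\times F=0,
\end{equation}
so fibres are convex. A \emph{splitting} of $z$ is a finite convex combination $z=\sum\theta_jz_j$, with $\theta_j>0$ and all $z_j\in\Sigma^\circ$ in one fibre of $z$. Finitely many successive splittings produce a probability measure. We call it a \emph{laminate of $z$ in $O$} if all the points produced lie in $O$.

Splittings of points of $\Sigma^\circ$ \emph{persist}: every $z'\in\Sigma^\circ$ near $z$ splits, with the same weights, into points near the $z_j$. Indeed, $B\mapsto B\times F'$ maps $\{Bn=0\}$ onto $\R^3$. So we may keep the $a_j$ and correct the $B_j$ in \eqref{fibre} with a linear right inverse of this map.

A point of $K\cap\Sigma^\circ$ is \emph{$n$-regular} if $a\mapsto D^2W(F)[a\otimes n]n$ is invertible. Suppose such a point lies in the $n$-fibre of $z\in\Sigma^\circ$. By the implicit function theorem, each $z'$ near $z$ then has a nearby $n$-regular point of $K$ in its own $n$-fibre, and this point depends smoothly on $z'$ and $n$.

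For an open set $O$, let $O'$ consist of the points of $\Sigma^\circ$ that split, in some $n$-fibre, into points of $O$ and $n$-regular points of $K$, with at least one in $O$. Put $O^\sharp=O\cup O'\cup O''\cup\cdots$. Call $O$ \emph{good} if $O\subset(O\cap K_\varepsilon)^\sharp$ for every $\varepsilon>0$. Let $\cO$ be the union of all good open sets. It is invariant under $(F,P)\mapsto(R_1FR_2,R_1PR_2)$ for orthogonal $R_1,R_2$.

\begin{thm}\label{hull}
The sets $O'$ and $O^\sharp$ are open, and $\cO'=\cO$. For every $\varepsilon>0$, each point of $\cO$ has a laminate in $\cO$ supported in $K_\varepsilon$.
\end{thm}

\begin{proof}
To see that $O'$ is open, perturb a splitting by persistence. Then move the points that were in $K$ back to $K$ within the new fibre, and compensate by a small change of one point of $O$.

The operation $\sharp$ is monotone and idempotent. Hence $\cO$ and $\cO^\sharp$ are good, so that $\cO=\cO^\sharp=(\cO\cap K_\varepsilon)^\sharp$.

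Finally, let $z=\sum\theta_jz_j$ be a splitting as in the definition of $O'$. For small $t>0$, $z$ also splits into the points $(1-t)z_j+tz$. These are strictly positive combinations of all the $z_j$, so they lie in $O'$. Each of them also lies in $O$ or in $K_\varepsilon$. The last assertion follows by induction, starting from $O=\cO\cap K_\varepsilon$.
\end{proof}

For $\Phi$ bounded and continuous on $\Sigma$ and $z\in\cO$, let $\Phi^*(z)$ be the supremum of $\int\Phi\,d\nu$ over the laminates $\nu$ of $z$ in $\cO$. By persistence, $\Phi^*$ is lower semicontinuous. We write $\Xi(z)=|F|^2$.

\begin{thm}\label{cone}
Let $\hat z\in K\cap\Sigma^\circ$, and let $y_1,\dots,y_I\in K$, where $y_j$ is $n_j$-regular and lies in the $n_j$-fibre of $\hat z$. Suppose the matrices $g_j=DM(\hat z)[y_j-\hat z]$ span the symmetric matrices. Let $g\neq0$ be a combination of the $g_j$ with strictly positive coefficients.

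Then $\cO$ contains every $z\in\Sigma^\circ$ close to $\hat z$ for which $M(z)\ne0$ and $M(z)/|M(z)|$ is close to $g/|g|$.
\end{thm}

\begin{proof}
Normalize $|g|=1$. There is a narrow open cone $\mathcal C$ about $g$ such that each $M\in\mathcal C$ satisfies
$$M-\tfrac14|M|g=\sum t_jg_j,\qquad0<t_j\le C|M|.$$
For $z$ near $\hat z$, let $Y_j(z)$ be the point of $K$ near $y_j$ in the $n_j$-fibre of $z$. If $M=M(z)\in\mathcal C$, define
$$z^0=z,\qquad z^j=z^{j-1}-t_j\big(Y_j(z^{j-1})-z^{j-1}\big).$$
Then $z^{j-1}$ splits into $z^j$ and $Y_j(z^{j-1})$. Moreover,
$$|z^I-z|\le C_1|M|,\qquad M(z^I)=|M|\big(\tfrac14g+O(|z-\hat z|)\big).$$
Consider the open set
$$O=\{z:M(z)\in\mathcal C,\ |z-\hat z|+2C_1|M(z)|<\delta\}.$$
For small $\delta$, the passage from $z$ to $z^I$ maps $O$ into itself and at least halves $|M|$. Finitely many repetitions reach $O\cap K_\varepsilon$. Hence $O$ is good.
\end{proof}

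Now let $v_1v_2\ne0$ and $R=\rho_*-\kappa(v_1^2+v_2^2)>0$, and let $|p|$ be small. The points
$$z(v,\rho)=\Big(\diag(v_1,v_2,v),\ \diag\big(v_1(v_1^2-\rho),\,v_2(v_2^2-\rho),\,p\big)\Big)$$
depend affinely on $(v,\rho)$. Three of them lie in $K$, namely $z_j=z(w_j,R-\kappa w_j^2)$, where $w_-<w_0<w_+$ are the roots of
\begin{equation}\label{cubic}
\gamma(w)=(1+\kappa)w^3-Rw-p.
\end{equation}
They satisfy $\kappa|F|^2<\rho_*$, and they span a triangle contained in one $e_3$-fibre.

\begin{thm}\label{tri}
For each compact set of such pairs $(v_1,v_2)$ there is $p_0>0$ with the following property. If $|p|<p_0$, then every point $z(v,\rho)$ of the open triangle with $v\ne0$ belongs to $\cO$ and satisfies $\Xi^*\ge(\rho_*-\rho)/\kappa$.
\end{thm}

\begin{proof}
At $z_j$, the map $a\mapsto D^2W[a\otimes e_3]e_3$ has the matrix
$$\diag\big(v_1^2+\xi_j,\ v_2^2+\xi_j,\ \gamma'(w_j)\big),\qquad\xi_j=(1+\kappa)w_j^2-R.$$
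Thus $z_\pm$ are $e_3$-regular for small $p$. Since $w_0$ is strictly monotone in $p$, the point $z_0$ is in $\Sigma^\circ$ and $e_3$-regular for all but finitely many $p$.

Write $z_+=(F,FS)$. For $n$ near $e_3$, let $y(n)=(F',F'S')$ be the point of $K$ near $z_-$ in the $n$-fibre of $z_+$. Here $F'=F+a\otimes n$ and $S'=S(F')$. Put $b=F^{-1}a$. The relation $F'S'n=FSn$ gives
$$(S'-S)n=-(n\cdot S'n)\,b,\qquad(1+b\cdot n)\,n\cdot S'n=n\cdot Sn.$$
In the direction $y(n)-z_+$, the derivative of $F^{-1}P$ is $S'-S+b\otimes(S'-S)n$. The derivative of $S(F)$ is $S'-S-|a|^2(n\otimes n+\kappa I)$. Therefore
$$g(n):=DM(z_+)[y(n)-z_+]=|a|^2(n\otimes n+\kappa I)-(n\cdot S'n)\,b\otimes b.$$

Consider the map $\pi(g)=(g_{13}+ig_{23},\ g_{11}-g_{22}+2ig_{12})\in\mathbb C^2$. Its kernel on symmetric matrices is the plane $\Pi=\{\diag(x,x,y)\}$. Take $p=0$ and $n=(\sin t\cos\theta,\sin t\sin\theta,\cos t)$. Then $Se_3=0$ and $b=-2e_3+O(t)$, so $n\cdot S'n=O(t^2)$ and
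$$\pi(g(n))=|a|^2\big(te^{i\theta}+O(t^3),\ t^2e^{2i\theta}+O(t^4)\big).$$
The five vectors $(e^{i\theta},e^{2i\theta})$, $\theta\in\frac{2\pi}5\mathbb Z$, span $\mathbb C^2$ over $\R$ and have sum zero. So for a small fixed $t$, the five vectors $\pi(g(n))$ span $\mathbb C^2$ and satisfy a linear relation with strictly positive coefficients. This property is open in $(v_1,v_2,p)$. By compactness, five such directions exist whenever $|p|<p_0$.

Suppose $p$ is not exceptional. We have $M(z(v,\rho))=\diag(x,x,y)$ with $x=R-\kappa v^2-\rho$ and $y=-\gamma(v)/v$. The map $(v,\rho)\mapsto(x,y)$ is a local diffeomorphism at $z_+$. Hence $g_j=DM(z_+)[z_j-z_+]$, $j\in\{-,0\}$, form a basis of $\Pi$. Together with the five $g(n)$ they span the symmetric matrices. Adding a small multiple of the positive relation above, we write $g_-+g_0$ as a strictly positive combination of all seven.

By Theorem \ref{cone}, $z_++t(z_-+z_0-2z_+)\in\cO$ for small $t>0$. Each point of the open triangle is a strictly positive combination of such a point and the three vertices. If $v\ne0$, it therefore lies in $\cO'=\cO$.

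If $p$ is exceptional, split $z(v,\rho)$ in its $e_1$-fibre by replacing $p$ with $p\pm t$. For small $t>0$ both points fall under the previous case, so again $z(v,\rho)\in\cO$.

Finally, split $z(v,\rho)$ into three points of the open triangle near the vertices. The mean of $\rho$ is preserved, and $|F|^2=(\rho_*-\rho)/\kappa$ at the vertices. This gives the bound on $\Xi^*$.
\end{proof}

\begin{thm}\label{diag}
For each $\rho_1>0$ there is $\zeta_1>0$ with the following property. Let $\rho\in[\rho_1,\rho_*]$ and $0<\zeta\le\zeta_1$. For $i=1,2,3$ let $v_i\ne0$ and $m_i\ge0$, with $\sum m_i>0$. Put
$$s_i=v_i^2+m_i-\rho,\qquad\sigma=\frac{\rho_*-\rho}\kappa-\sum v_i^2.$$
Assume that all $s_i\ge0$, that $s_i\le2\zeta^3$ whenever $m_i>0$, and that
$$\tfrac12\zeta^2\sum m_i\le\sum m_i-\sigma\le2\zeta^2\sum m_i.$$
Then $z=(\diag(v_i),\diag(v_is_i))\in\cO$ and $\Xi^*(z)\ge(\rho_*-\rho)/\kappa$.
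\end{thm}

\begin{proof}
Constants depend only on $\kappa$ and $\rho_1$. We may assume that $m_3$ is the largest of the $m_i$.

We first remove $m_1$, if it is positive. Write $v,m,s$ for $v_1,m_1,s_1$. For small $t$ put
$$\sigma_1=\frac m{1+(1+\kappa)t},\qquad R=\rho+\kappa(v^2+\sigma_1),$$
and let $\gamma$ be the cubic \eqref{cubic} with this $R$ and with $p=vs$. Since
$$\gamma(-tv)=v\big(Rt-(1+\kappa)t^3v^2-s\big),$$
the intermediate value theorem gives $t=O(\zeta^3)$ with $\gamma(-tv)=0$. Also
$$\gamma(v)=-v(m+\kappa\sigma_1)=-(1+\kappa)(1+t)v\sigma_1.$$
So the other two roots $w_\pm$ satisfy $(w_+-v)(v-w_-)=\sigma_1>0$. In other words, there is a probability on $\{w_-,w_+\}$ with mean $v$ and variance $\sigma_1$.

Replace $(v_1,m_1,\rho)$ by $(w_\pm,0,R-\kappa w_\pm^2)$, keeping $v_2,v_3,m_2,m_3$. The first diagonal entry of $P$ remains $vs$. The other two are affine in $\rho$, whose mean is preserved. This is therefore a splitting with $n=e_1$. Since $R=(1+\kappa)\rho+O(\zeta^3)$, both $w_\pm^2$ and the new values of $\rho$ equal $\rho+O(\zeta^3)$. The quantity $\sigma$ decreases by exactly $\sigma_1=m_1+O(\zeta^3m_3)$.

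Remove $m_2$ in the same way. We reach points of the form $z(v,\rho)$ with $v_1^2,v_2^2,\rho\ge\rho_1/2$ and $p=vs$. Here $v=v_3$, $m=m_3$, $s=v^2+m-\rho=O(\zeta^3)$, and $m-\sigma\approx\zeta^2m$. By Theorems \ref{hull} and \ref{tri}, it suffices to show that each such point lies in its open triangle.

We may take $v>0$. Now $R=\rho_*-\kappa(v_1^2+v_2^2)=\rho+\kappa(v^2+\sigma)$, and
$$\gamma(v)=-(1+\kappa)m'v,\qquad m'=\frac{m+\kappa\sigma}{1+\kappa},\qquad1-\frac\sigma{m'}\approx\zeta^2.$$
The barycentric coordinates of $z(v,\rho)$ are the weights on the three roots that have mean $v$ and variance $\sigma$. They are
$$\theta_j=\frac{\sigma+\prod_{i\ne j}(v-w_i)}{\prod_{i\ne j}(w_j-w_i)}=\frac{m'}{\prod_{i\ne j}(w_j-w_i)}\Big(\frac\sigma{m'}-\frac v{v-w_j}\Big).$$
We have $w_0=O(\zeta^3v)$. Hence $v/(v-w_0)=1+O(\zeta^3)>\sigma/m'$, which gives $\theta_0>0$. From $\gamma(v)<0$ and $v>w_0$ we get $v<w_+$, so $\theta_+>0$. Lastly,
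$$\frac v{v-w_-}<\frac{w_+}{w_+-w_-}=\frac12+O(\zeta^3)<\frac\sigma{m'},$$
so $\theta_->0$.
\end{proof}

Let $\mathcal G(F)$ be the set of matrices that vanish on $(\ker F)^\perp$ and map $\ker F$ isomorphically onto $(\operatorname{ran}F)^\perp$. For invertible $F$ this set is $\{0\}$.

\begin{thm}\label{law}
For every small $\zeta_0$ the function $\zeta$ of Section 2 can be chosen so that the following holds. For each $F\in\cW$ and all sufficiently small $G\in\mathcal G(F)$,
$$(F+G,A(F))\in\cO,\qquad\Xi^*(F+G,A(F))\ge q(F).$$
In particular $(F,A(F))\in\Sigma$. Moreover $A(F)$ vanishes on $\ker F$.
\end{thm}

\begin{proof}
We may take $\zeta_1$ nondecreasing in $\rho_1$. Choose $\zeta$ so that $\zeta(\rho)\le\zeta_1(\rho)$ and $\zeta(\rho)/\rho$ is small on $(0,\rho_*]$. By invariance, we may suppose that $F$ and $G$ are diagonal.

With $m_i=m(v_i^2,\rho)$, equation \eqref{rho} says $\sigma=(1-\zeta^2)\sum m_i$. If $F$ is invertible, Theorem \ref{diag} applies directly.

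Otherwise $k\ge1$ of the $v_i$ vanish, and for these $m_i=\rho+\zeta^3$. Replace them by numbers with $0<v_i^2\le\zeta^3$, and replace the corresponding $m_i$ by $\rho-v_i^2$. The stress is unchanged. The difference $\sum m_i-\sigma$ decreases by $k\zeta^3$, and $\sum m_i\ge\rho$ changes by at most $6\zeta^3$. So Theorem \ref{diag} applies again. The point $(F,A(F))$ is the midpoint of $(F\pm G,A(F))$, and the last assertion is clear from the diagonal form.
\end{proof}

\section{An auxiliary result in analysis}

In this section we realize a splitting by a local change of the deformation and the stress, keeping the balance of forces and of moments exactly.

\begin{remark}\rm
We use three known facts.

(K) Let $G\subset\R^3$ be star-shaped with respect to a ball of radius at least $c\diam G$. For each Lipschitz $u:G\to\R^3$ there is a rigid motion $\varrho(y)=b+\Theta\times y$ such that
$$\|u-\varrho\|_{L^{3/2}(G)}+\|u-\varrho\|_{L^1(\partial G)}\le C(c)\|\sym\nabla u\|_{L^1(G)}.$$
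These are the Korn-Poincar\'e, Sobolev and trace inequalities for the symmetric gradient \cite{Re,Te,Bab}. They are invariant under dilations, and $c$ controls the Lipschitz character of $G$.

(B) Let $B$ be a ball and let $g\in L^4(B;\R^3)$ be orthogonal to rigid motions. Then $g$ is the divergence of a symmetric field in $W_0^{1,4}(B)$, whose supremum is at most $C_B\|g\|_4$. Indeed, Bogovskii's operator \cite[Section III.3]{Ga} gives $X\in W_0^{1,4}$ with $\Div X=g$. The skew part of $X$ has mean zero, so the same operator gives $\omega_{ijl}=-\omega_{jil}\in W_0^{2,4}$ with $\sum_l\partial_l\omega_{ijl}=X_{ij}-X_{ji}$. The required field is $X_{ij}+\frac12\sum_l\partial_l(\omega_{ilj}+\omega_{jli}-\omega_{ijl})$.

(P) Let $G$ be a bounded convex domain of dimension at most $3$, and let $d>0$ be concave on $G$. For bounded $\Theta\in BV_{loc}(G)$,
$$\inf_c\int_Gd\,|\Theta-c|\le C\diam G\int_Gd\,|D\Theta|,$$
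with an absolute constant. For smooth $\Theta$, integrate $\nabla\Theta$ along segments $[x,\tilde x]$. On such a segment $d(x)d(\tilde x)\le d\sup d$, and also $\int_Gd\ge|G|\sup d/4$. The general case follows by approximation.
\end{remark}

\begin{thm}\label{insert}
Let $z=(\nabla\varphi,P)$ be of class $W^{1,4}$ near $x_0$, with values in $\Sigma$, and let $f=-\Div P$ be bounded. Write $z(x_0)=(F_0,P_0)$. Assume one of the following.
\begin{enumerate}
\item[(a)] $z(x_0)=\sum\theta_jz_j$ is a splitting, and $\mathcal Z=\{z_j\}$.
\item[(b)] $F_0$ is singular, $P_0$ vanishes on $\ker F_0$, and for some $t_0>0$ the set $\mathcal Z=\{(F_0+G,P_0):G\in\mathcal G(F_0),\ |G|\le t_0\}$ lies in $\Sigma^\circ$.
\end{enumerate}
Then there is a compact $Z\subset\mathcal Z$ with the following property. For every $\varepsilon>0$ there is a bounded open convex neighbourhood $D_1$ of $0$ such that, for all small $r>0$ and $D=x_0+rD_1$, there are a Lipschitz map $\psi$ and a bounded field $Q$ on $\R^3$ satisfying:
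\begin{enumerate}
\item[(i)] $\psi$ and $Q$ vanish outside $D$, and $\Div Q=0$ in $\R^3$;
\item[(ii)] on an open subset of $D$ of full measure, $\hat z=(\nabla\varphi+\nabla\psi,P+Q)$ is of class $W^{1,4}_{loc}$, takes values in $\Sigma^\circ$, and satisfies $\dist(\hat z,Z)<\varepsilon$;
\item[(iii)] in case (a), $D$ is partitioned into sets of measures $\theta_j|D|$ on which $|\hat z-z_j|<\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1. The lens.} Take $x_0=0$ and orthonormal coordinates $x=(x',x'')\in\R^{3-k}\times\R^k$. In case (a), $k=1$ and $n=e_3$. In case (b), $\R^k=\ker F_0$. The index $\alpha$ runs over the coordinates of $x'$, and is absent if $k=3$. For small $\delta>0$, a large integer $\Lambda$, and $Y=(-1,1)^k$, define
$$h(x')=\delta(r-|x'|^2/r),\qquad D=\{x:|x'|<r,\ x''\in h(x')Y\},\qquad y=x''/h,$$
$$d_Y(y)=\min(1/\Lambda,\,1-|y|_\infty),\qquad d=h\,d_Y(y)=\min(h/\Lambda,\,h-|x''|_\infty).$$
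Then $D\subset B_r$ is convex, $d$ is concave, $d\le C\dist(\cdot,\partial D)$, and $|\nabla h|\le2\delta$. Put
$$\varepsilon_1=\delta+\sup_{B_r}|z-z(0)|+r\|f\|_\infty.$$
We choose $\delta$ small, then $r$ small, then $\Lambda$ large. Constants are independent of all three.

\emph{Step 2. The profiles.} In case (a), write $z_j=(F_0+a_j\otimes e_3,P_0+B_j)$. Take the continuous, odd, $2$-periodic function whose derivative is $(a_j,B_je_1,B_je_2)$ on consecutive subintervals of $(0,1)$ of lengths $\theta_j$. Evaluating it at $\Lambda y$ and dividing by $\Lambda$ defines $(\omega,\beta_1,\beta_2)(y)$. The \emph{pieces} of $Y$ are the corresponding intervals, and $Z=\mathcal Z$.

In case (b), put $\beta_\alpha=0$. The pieces are the simplices of a conforming, shape-regular Whitney triangulation of $Y$, each with diameter comparable to the values of $d_Y$ on it. After a barycentric subdivision we can colour the vertices with $0,\dots,k$, so that each simplex has all the colours. Let $u_0,\dots,u_k$ be the vertices of a small regular simplex centred at $0$ in $(\operatorname{ran}F_0)^\perp$. At a vertex $y$ of colour $j$ set $\omega(y)=d_Y(y)u_j$, and interpolate linearly.

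Positive multiples of the $u_j$ are affinely independent. Hence $\nabla\omega$ stays in a compact subset of $\mathcal G(F_0)\cap\{|G|\le t_0\}$ that does not depend on $\Lambda$. This subset defines $Z$. Since $\sum u_j=0$, the mean of $\omega$ vanishes on every simplex outside a boundary layer of width $O(1/\Lambda)$. Thus $\int_Y\omega=O(\Lambda^{-2})$. We subtract a multiple of size $O(\Lambda^{-2})$ of a fixed bump function, so that $\int_Y\omega=0$.

In both cases $|\omega|+|\beta_\alpha|\le Cd_Y$, the profiles have mean zero, and $\Lambda\omega\rightharpoonup0$ weakly$^*$ in $L^\infty$. Put $\psi^0=h\omega(y)$ and $\Psi_\alpha=h\beta_\alpha(y)$, extended by zero. In case (a), define the divergence-free field $Q^0$ by
$$Q^0e_\alpha=\partial_3\Psi_\alpha,\qquad Q^0e_3=-\sum_\alpha\partial_\alpha\Psi_\alpha.$$
In case (b), put $Q^0=0$.

The vector $\int_Df\times\psi^0$ is $o(1/\Lambda)$. It belongs to the subspace $\{\int_Df\times\chi:\chi\in C_c^\infty(D;\R^3)\}$ of $\R^3$, since this subspace is closed. So there is $\psi^*$ of size $o(1/\Lambda)$, in a finite-dimensional subspace of $C_c^\infty(D;\R^3)$ independent of $\Lambda$, such that
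\begin{equation}\label{torque}
\psi=\psi^0+\psi^*\quad\text{satisfies}\quad\int_Df\times\psi\,dx=0.
\end{equation}
Set $\varphi'=\varphi+\psi$, $F'=\nabla\varphi'$ and $P'=P+Q^0$. Over each piece, $(F',P')$ is within $C\varepsilon_1$ of one point of $Z$. In case (a) these points are the $z_j$, in the proportions $\theta_j$. It remains to remove the moment $\tau=P'\times F'$, which satisfies $|\tau|\le C\varepsilon_1$.

\emph{Step 3. An estimate for the moment.} We claim that, for bounded $\Theta\in BV_{loc}(D;\R^3)$,
\begin{equation}\label{moment}
\Big|\int_D\tau\cdot\Theta\,dx\Big|\le C\varepsilon_1\int_Dd\,|D\Theta|.
\end{equation}
Put $G=\nabla\varphi-F_0$. Since $P\times\nabla\varphi=0$, the moment is the sum of three terms:
\begin{align*}
\tau_1&=(P-P_0)\times\nabla\psi^0+P'\times\nabla\psi^*\\
&=\sum_l\partial_l\big((P-P_0)e_l\times\psi^0+P'e_l\times\psi^*\big)+f\times\psi,\\
\tau_2&=Q^0\times G=\sum_\alpha\big[\partial_3(\Psi_\alpha\times Ge_\alpha)-\partial_\alpha(\Psi_\alpha\times Ge_3)\big],\\
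\tau_3&=P_0\times\nabla\psi^0+Q^0\times F_0+Q^0\times\nabla\psi^0\\
&=\sum_\alpha\big[P_0e_\alpha\times\partial_\alpha\psi^0-\partial_\alpha\Psi_\alpha\times F_0e_3+\partial_\alpha h\,(\beta_\alpha'\times\omega-\beta_\alpha\times\omega')\big].
\end{align*}
In the last line, the remaining terms with $x''$-derivatives cancel by \eqref{fibre} in case (a). In case (b) they vanish because $P_0=0$ on $\R^k$, and the terms with $\beta_\alpha$ are absent. We also have
$$\partial_\alpha\psi^0=(k+1)\,\partial_\alpha h\;\omega-\Div_{x''}(\partial_\alpha h\;\omega\otimes x''),$$
and similarly for $\partial_\alpha\Psi_\alpha$. In case (a), $\beta_\alpha'\times\omega-\beta_\alpha\times\omega'$ is odd in $y$. Altogether, for large $\Lambda$,
$$\tau=\Div\mathsf m+f\times\psi+\sum_\alpha\partial_\alpha h\;\gamma_\alpha(y),$$
where $|\mathsf m|\le C\varepsilon_1d$, $|\psi|\le Cd$, $|\gamma_\alpha|\le Cd/h$ and $\int_Y\gamma_\alpha=0$.

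For the first term, mollify $\Theta$ and integrate by parts. No boundary term arises, since $d\le C\dist(\cdot,\partial D)$. For the second term, use \eqref{torque} and (P) on $D$. For the third, use (P) on each section $h(x')Y$, and integrate in $x'$. This proves \eqref{moment}.

\emph{Step 4. The cells.} For each piece $\Delta$, partition $\{|x'|<r\}$ into the maximal dyadic cubes $\mathsf b$ whose side is at most $\diam\Delta\cdot\inf_{\mathsf b}h$. The \emph{cells} are the interiors $c$ of the sets $\{x'\in\mathsf b,\ x''\in h(x')\Delta\}$. For $k=3$ they are the interiors of the sets $h\Delta$. They are locally finite in $D$ and cover it up to a null set. A cell has diameter $r_c\approx h\diam\Delta\le Ch/\Lambda$, and $d\le Cr_c$ on it.

Each cell is the image of a shape-regular convex polytope under a map with derivative $I+O(\delta)$. On the cell, $F'$ is within $C\varepsilon_1$ of a constant matrix from a compact set of invertible matrices. Hence $\varphi'$ is uniformly bi-Lipschitz on $c$, and $\varphi'(c)$ is star-shaped with respect to a ball of radius $\approx r_c$. If two cells have a common boundary $\Gamma$ of positive area, then their diameters are comparable, and $\Gamma$ contains a uniformly bi-Lipschitz image of a disc of radius $\approx r_c$.

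Let $v\in C^\infty(\R^3;\R^3)$, and put $\mathcal E_c=\int_c|\sym(\nabla v\,F'^{-1})|$ and $\mathcal E=\sum_c\mathcal E_c$. Applying (K) on $\varphi'(c)$, we write on each cell
$$v=b_c+\Theta_c\times\varphi'+v_c,\qquad\|v_c\|_{L^{3/2}(c)}+\|v_c\|_{L^1(\partial c)}\le C\mathcal E_c.$$
The piecewise constant field $\Theta=(\Theta_c)$ is bounded by $C\|\nabla v\|_{L^\infty(D)}$.

Consider a common boundary $\Gamma$ of two cells $c,c'$. A fixed part of the area of $\varphi'(\Gamma)$ lies at a distance $\approx r_c$ or more from any given line. Therefore
$$r_c^3|\Theta_c-\Theta_{c'}|\le C\int_\Gamma|b_c-b_{c'}+(\Theta_c-\Theta_{c'})\times\varphi'|=C\int_\Gamma|v_c-v_{c'}|.$$
Summation gives
\begin{equation}\label{bv}
\int_Dd\,|D\Theta|\le C\mathcal E.
\end{equation}

\emph{Step 5. The correction.} Put $X=\operatorname{skew}(P'F'^T)F'^{-T}$. Then $|X|\le C\varepsilon_1$ and $X\times F'=\tau$. On each cell the profiles are affine in $y$, apart from the bump. So the derivatives of $\nabla\psi^0$ and $Q^0$ are bounded there by $C(\delta/r+\Lambda^{-2}/h)$. Since $\nabla z\in L^4$ and $r_c\le Ch/\Lambda$, we get $\|\nabla X\|_{L^3(c)}\le\varepsilon_1$ for all cells when $\Lambda$ is large. Now
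$$\int_cX:\nabla v=-\Theta_c\cdot\int_c\tau+\int_cX:\nabla v_c,$$
and an integration by parts bounds the last term by $C\varepsilon_1\mathcal E_c$. From \eqref{moment} and \eqref{bv},
$$\Big|\int_DX:\nabla v\Big|\le C\varepsilon_1\int_D|\sym(\nabla v\,F'^{-1})|.$$
By the Hahn-Banach theorem there is a symmetric field $T$ on $D$, with $|T|\le C\varepsilon_1$, such that $TF'^{-T}-X$, extended by zero, is divergence-free in $\R^3$. Define $Q=Q^0-X+TF'^{-T}$. Then $(P+Q)F'^T$ is symmetric, and $|Q-Q^0|\le C\varepsilon_1$.

\emph{Step 6. Regularity of $T$.} On $\varphi'(c)$ define the symmetric field $\sigma$ by $\sigma\circ\varphi'=T/\det F'$. Then $TF'^{-T}=(\sigma\circ\varphi')\operatorname{cof}F'$, and Piola's identity gives $\Div\sigma\in L^4$.

Take a locally finite partition of unity $\chi_i$ on $\varphi'(c)$, with supports in a locally finite family of balls $B_i\Subset\varphi'(c)$. Let $\sigma_i$ be a fine mollification of $\chi_i\sigma$. The field $\Div(\chi_i\sigma-\sigma_i)$ is as small as we wish in $L^4(B_i)$, and it is orthogonal to rigid motions. By (B) it equals $\Div\sigma_i'$, with $\sigma_i'\in W_0^{1,4}(B_i)$ symmetric and uniformly as small as we wish. Thus $\tilde\sigma=\sum(\sigma_i+\sigma_i')$ lies in $W^{1,4}_{loc}$, and we may arrange that $|\tilde\sigma|\le C\varepsilon_1$.

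The difference $\tilde\sigma-\sigma$ is a boundedly convergent sum of compactly supported divergence-free fields. So replacing $\sigma$ by $\tilde\sigma$ in every cell preserves $\Div Q=0$. After this replacement $\hat z\in W^{1,4}_{loc}(c)$ for all cells. For small $\varepsilon_1$, (i)--(iii) follow.
\end{proof}

\section{An existence result for the Saint Venant-Kirchhoff model}

We can now prove the main result.

\begin{thm}\label{main}
Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, and let $\Gamma_0\subset\partial\Omega$ have positive area. Let $\lambda,\mu>0$ and $\varphi_0\in W^{1,4}(\Omega;\R^3)$, and let $\ell$ satisfy (L).

Then for every $\varepsilon>0$ there exists $\varphi\in U$ such that
$$\int_\Omega\nabla\varphi\,S(\nabla\varphi):\nabla v\,dx=\ell(v),\quad\forall v\in V,\qquad\text{and}\qquad J(\varphi)<\inf_UJ+\varepsilon.$$
In particular, if $J$ has no minimizer, there are infinitely many weak solutions.
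\end{thm}

\begin{proof}
Choose $\zeta$ by Theorem \ref{law}, and take $\bar\varphi,\bar P,\Omega_1$ from Theorem \ref{mono}. Consider pairs
$$z=(\nabla\bar\varphi+\nabla\psi,\ \bar P+Q),$$
where $\psi$ is Lipschitz on $\R^3$, $Q$ is bounded and divergence-free on $\R^3$, and both vanish outside $\Omega_1$. For such a pair,
\begin{equation}\label{adm}
\bar\varphi+\psi\in U,\qquad\int_\Omega Q:\nabla v\,dx=0\quad\forall v\in W^{1,4}(\Omega;\R^3).
\end{equation}
So $\bar P+Q$ balances $\ell$. We call $z$ a \emph{subsolution} if, on an open subset of $\Omega_1$ of full measure, it is of class $W^{1,4}_{loc}$ with values in $\cO$.

We shall apply Theorem \ref{insert} at almost every point of $\Omega_1$. At each point the sets $D$ have a fixed shape and arbitrarily small size. By Vitali's theorem for regular families \cite[Chapter IV]{Sa}, countably many of them, with disjoint closures and small diameters, cover almost all of $\Omega_1$. The sum of the corresponding modifications is again of the above form, since all values of $z$ in $\Omega_1$ have norm below $L$. Each modification of $z$ has mean zero on its set $D$. Hence the total modification can be made as small as we wish in the weak topology of $L^2(\Omega_1)$.

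\emph{Step 1. A first subsolution.} Fix $\eta>0$. At points where $\nabla\bar\varphi$ is invertible, use small balls and no modification. At the other points use Theorem \ref{insert}(b), which applies by Theorem \ref{law}. The set $\cO$ is open and $\Xi^*$ is lower semicontinuous. So we obtain a subsolution $z^0$, weakly as close to $(\nabla\bar\varphi,\bar P)$ as we wish, with
$$\int_{\Omega_1}\Xi^*(z^0)\ge\int_{\Omega_1}q(\nabla\bar\varphi)-\eta.$$

\emph{Step 2. Realizing laminates.} Let $\Phi$ be bounded and continuous on $\Sigma$, and let $z$ be a subsolution. We claim that there are subsolutions $z'$, weakly arbitrarily close to $z$, with
\begin{equation}\label{real}
\liminf\int_{\Omega_1}\Phi(z')\ge\int_{\Omega_1}\Phi^*(z).
\end{equation}
Put $\Phi_0=\Phi$. Let $\Phi_{i+1}$ be the supremum of $\sum\theta_j\Phi_i(z_j)$ over splittings into points of $\cO$, the trivial splitting included. These functions are lower semicontinuous by persistence, and they increase to $\Phi^*$.

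At each Lebesgue point of $\Phi_{i+1}\circ z$ in the regular set of $z$, apply Theorem \ref{insert}(a) to a nearly optimal splitting. This gives a subsolution $z'$ with $\int\Phi_i(z')\ge\int\Phi_{i+1}(z)$, up to an arbitrarily small error. Finitely many repetitions and monotone convergence prove \eqref{real}.

\emph{Step 3. The limit.} Apply \eqref{real} to $z^0$ with $\Phi=\Xi$. We get a subsolution $z^1=(F_1,P_1)$ with
$$\int_{\Omega_1}|F_1|^2\ge\int_{\Omega_1}q(\nabla\bar\varphi)-2\eta,\qquad\Big|\int_{\Omega_1}\bar P:(F_1-\nabla\bar\varphi)\Big|\le\eta.$$
Next take $\Phi=-\dist(\cdot,K)$, for which $\Phi^*=0$ by Theorem \ref{hull}. Inductively we find subsolutions $z^j=(F_j,P_j)$ such that $\int_{\Omega_1}\dist(z^j,K)\to0$ and, for $i\le j$,
$$|\langle F_{j+1}-F_j,F_i\rangle|+|\langle P_{j+1}-P_j,P_i\rangle|+|\langle F_{j+1}-F_j,\bar P\rangle|\le2^{-j}\eta.$$
Here the inner product and the norm are those of $L^2(\Omega_1)$. For $l>j$ it follows that
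$$\Big|\,\|F_l-F_j\|^2-\big(\|F_l\|^2-\|F_j\|^2\big)\Big|\le4\cdot2^{-j}\eta.$$
The norms are bounded, so they converge, and $(F_j)$ is a Cauchy sequence. The same holds for $(P_j)$.

The limit has the form $(\nabla\varphi,P)=(\nabla\bar\varphi+\nabla\psi,\bar P+Q)$, with $\psi$ and $Q$ as in \eqref{adm}. It lies in $K$ a.e. in $\Omega_1$. It also lies in $K$ a.e. outside $\Omega_1$, by Theorem \ref{mono}(ii). Thus $P=DW(\nabla\varphi)$, and $\varphi$ satisfies \eqref{EL}.

\emph{Step 4. The energy.} By construction,
$$\int_\Omega|\nabla\varphi|^2\ge\int_\Omega q(\nabla\bar\varphi)-4\eta,\qquad|\ell(\psi)|=\Big|\int_\Omega\bar P:\nabla\psi\Big|\le2\eta.$$
By \eqref{adm}, $\int_\Omega\nabla\varphi:P=\int_\Omega\nabla\bar\varphi:\bar P+\ell(\psi)$. Hence \eqref{clap} and Theorem \ref{mono}(iii) give
\begin{align*}
J(\varphi)&=\frac14\int_\Omega\big[\nabla\bar\varphi:\bar P-\rho_*(|\nabla\varphi|^2-3)\big]dx-\ell(\bar\varphi)-\frac34\ell(\psi)\\
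&\le\inf_UJ+C\zeta_0^2+C\eta.
\end{align*}
It remains to take $\zeta_0$ and $\eta$ small.
\end{proof}

\section{A non-existence result for global minimizers}

The number $\varepsilon$ in Theorem \ref{main} cannot be taken to be zero. This is to be expected from \cite{Ra,LR}. We give an example within the hypotheses of \cite[Theorem 5.1]{Bo}.

\begin{thm}
Let $\Omega$ be the unit ball, $\Gamma_0=\partial\Omega$ and $\varphi_0(x)=x$. For every $t\in(0,1)$ there is a body force $f_t$, with $\|f_t\|_\infty\le Ct$, for which $J$ has no minimizer in $U$.
\end{thm}

\begin{proof}
Given $F$, define $\rho$, $N$ and $T$ by
$$N=(\rho I-F^TF)_+,\qquad\rho+\kappa|F|^2+\kappa\tr N=\rho_*,\qquad T=(F^TF-\rho I)_+.$$
These are locally Lipschitz functions of $F$. They satisfy $\rho\le1$, $T:N=0$ and $T=H(E(F)+N/2)$. Take
$$\varphi_t(x)=\big(1+t(1-|x|^2)\big)x,\qquad F=\nabla\varphi_t,\qquad f_t=-\Div(FT).$$
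Then $\|f_t\|_\infty\le Ct$. For $\varphi=\varphi_t+w\in U$, identity \eqref{dual} gives
$$J(\varphi)=J_0+\frac12\int_\Omega\big[T:\nabla w^T\nabla w+(S(\nabla\varphi)-T):H^{-1}(S(\nabla\varphi)-T)\big]dx,$$
where $J_0=\frac12\int_\Omega T:H^{-1}T-\ell(\varphi_t)$.

By \cite{LR}, the quasiconvex envelope of $W$ at $F$ is the minimum of $\frac12\tilde E:H\tilde E$ over symmetric $\tilde E\ge E(F)$. It is thus at most $\frac12T:H^{-1}T$. The relaxation theorem \cite[Theorem 9.1]{Da} then gives $\inf_UJ\le J_0$. So a minimizer would satisfy
$$\nabla w\,T=0,\qquad\nabla\varphi^T\nabla\varphi=F^TF+N.$$
In $\Omega$ the tangential stretch of $\varphi_t$ exceeds $1\ge\rho$. Hence $T$ is positive on the directions tangent to the spheres $|x|=\text{const}$, and $w=g(|x|)$ for some vector function $g$.

The radial-tangential entries of $F^TF+N$ vanish. So $g'(|x|)$ is parallel to $x$ for a.e. $x$, which forces $g'=0$. Therefore $\nabla\varphi=F$ and $S(F)=T\ge0$ in $\Omega$. But as $|x|\to1$, the radial eigenvalue of $S(F)$ tends to $(1+\kappa)((1-2t)^2-1)<0$. This is a contradiction.
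\end{proof}

By Theorem \ref{main}, each of these loads has infinitely many weak solutions, and their energies approach the infimum.

\end{document}
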